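# A syntax-independent strengthening of rational closure in DLs: reasoning about all aspects at once

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational closure does not let an exceptional subclass inherit the typical properties for which it is not exceptional. The known repairs, such as lexicographic closure and Gliozzi's multi-aspect semantics, give different answers on logically equivalent knowledge bases, and Lehmann argued that such sensitivity is unavoidable. We show how to avoid it for finite consistent $\mathcal{ALC}$ TBoxes with typicality inclusions. Every set of symbols is taken as an aspect, and its preference relation is derived from what the knowledge base entails.

The resulting closure is rational, strengthens rational closure, and is invariant under logical equivalence and renaming. It satisfies syntax splitting, and subclasses inherit the typical properties that are uncontested, in a sense we define. It is ExpTime-complete, like rational closure. We also show that two further requirements cannot be added: conditional syntax splitting, and stability under adding the closure's own conclusions to the knowledge base.

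## 1 Introduction

Rational closure (Lehmann and Magidor 1992) is the basic mechanism for reasoning about typicality in Description Logics. In $\mathcal{ALC}$ it has a minimal model semantics and the complexity of classical reasoning (Giordano et al. 2015). Its weakness appears in the usual example, where $\mathbf T(C)$ denotes the typical instances of $C$.

**SET 1:** $\mathit{Penguin}\sqsubseteq \mathit{Bird}$, $\ \mathbf T(\mathit{Penguin})\sqsubseteq\neg \mathit{Fly}$, $\ \mathbf T(\mathit{Bird})\sqsubseteq \mathit{Fly}$, $\ \mathbf T(\mathit{Bird})\sqsubseteq \mathit{Feather}$.

Rational closure misses the expected conclusion

$$(**)\qquad \mathbf T(\mathit{Penguin})\sqsubseteq \mathit{Feather}.$$

Gliozzi (2016) obtains it with a semantics that strengthens rational closure and has one preference relation for each *aspect*, such as flying or having feathers. Lexicographic closure (Lehmann 1995) and multipreference closure (Giordano and Gliozzi 2021) obtain it too. Now merge the last two inclusions.

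**SET 2:** $\mathit{Penguin}\sqsubseteq \mathit{Bird}$, $\ \mathbf T(\mathit{Penguin})\sqsubseteq\neg \mathit{Fly}$, $\ \mathbf T(\mathit{Bird})\sqsubseteq \mathit{Fly}\sqcap \mathit{Feather}$.

The two sets have the same models, yet all three approaches lose $(**)$ on SET 2. They compare individuals through the stated inclusions they violate, and a non-flying penguin violates the same one with or without feathers. They therefore separate aspects only when the author of the knowledge base has already done so. This matters in DLs, where ontologies are normalized, merged and cleared of redundant axioms on the understanding that equivalent TBoxes are interchangeable.

It does not help to let penguins inherit every entailed property that is compatible with their being flightless. Both sets entail $\mathbf T(\mathit{Bird})\sqsubseteq \mathit{Fly}\sqcup\neg \mathit{Feather}$, and inheriting this would leave penguins featherless. From examples of this kind Lehmann (1995, Section 8) concluded that sensitivity to presentation is "inevitably brought about by a presumptive understanding of defaults".

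We show that the aspects can be recovered from the meaning of the knowledge base. For finite consistent TBoxes we define the *aspect closure* and prove the following (Theorems 1 and 2).

1. It is rational and strengthens rational closure.
2. It is the same for equivalent knowledge bases, and does not depend on the choice of names.
3. Knowledge about one vocabulary does not affect conclusions about a disjoint vocabulary.
4. Subclasses, however exceptional, inherit uncontested typical properties (Definition 5).
5. It is ExpTime-complete.

We know of no published strengthening of rational closure with properties 2 and 4, even in the propositional case. On Horn taxonomies with literal properties, the closure answers inheritance queries by a simple polynomial-time rule (Theorem 3). Theorem 4 gives two senses in which Lehmann was right.

We first recall rational closure. We then introduce a preference relation for every aspect and combine these relations into a global one. Finally we turn to computation and to the limits of the result.

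## 2 The operator T and rational closure

Let $N=N_C\cup N_R$ be the set of *symbols*, with countably infinitely many concept names and role names. For $S\subseteq N$, an *$S$-concept* is an $\mathcal{ALC}$ concept using only symbols of $S$. A concept is *$S$-free* if it uses none of them.

A knowledge base $K$ is a finite set of *strict inclusions* $C\sqsubseteq D$ and *defaults* $\mathbf T(C)\sqsubseteq D$, where $C,D$ are $\mathcal{ALC}$ concepts. Its symbols form $\mathit{sig}(K)$. We do not consider ABoxes.

**Definition 1 (Models).** A ranked interpretation is an $\mathcal{ALC}$ interpretation $I$ with an irreflexive, transitive, modular and well-founded relation $<$ on its domain. We put $(\mathbf T(C))^I=\min_<(C^I)$. Models and entailment ($\models$) are defined as usual. Two knowledge bases are *equivalent* if they have the same models.

All knowledge bases are assumed to have a model. For a set of defaults $E=\{\mathbf T(C_i)\sqsubseteq D_i\}_i$, let

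- $\mathit{ant}(E)$ be the disjunction of the $C_i$;
- $\mathit{mat}(E)$ be the conjunction of the $\neg C_i\sqcup D_i$;
- $\mathit{pro}(E)=\mathit{ant}(E)\sqcap \mathit{mat}(E)$ describe the *prototypes* of $E$.

A minimal instance of $\mathit{ant}(E)$ is minimal in every $C_i$ that contains it. Hence

$$K\models \mathbf T(\mathit{ant}(E))\sqsubseteq \mathit{pro}(E)\quad\text{for every set $E$ of defaults of $K$.}\tag{1}$$

Suppose that $E\neq\emptyset$ and $\mathit{pro}(E)$ is unsatisfiable with respect to the strict inclusions. By (1) we can replace $E$ with the inclusions $C_i\sqsubseteq\bot$. Repeating this gives an equivalent knowledge base, with strict part $\mathcal T$ and defaults $\mathcal D$, which is *reduced*: $\mathit{pro}(E)$ is satisfiable with respect to $\mathcal T$ for every nonempty $E\subseteq\mathcal D$.

A *type* is the set of all concepts satisfied by some element of some $\mathcal{ALC}$ model of $\mathcal T$. Let $W$ be the set of types. We write $w\models C$ for $C\in w$, and $v\equiv_S w$ if $v$ and $w$ contain the same $S$-concepts. In the *canonical interpretation* on $W$, a concept name holds at the types containing it, and $v$ is an $R$-successor of $w$ if $\exists R.C\in w$ for all $C\in v$.

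An *$S$-bisimulation* relates elements that agree on the concept names in $S$, so that for each role $R\in S$ every $R$-successor of either is related to an $R$-successor of the other. We use the following standard facts (Blackburn, de Rijke and Venema 2001).

- $\mathcal{ALC}$ is compact, and $S$-bisimilar elements satisfy the same $S$-concepts.
- The canonical interpretation satisfies $\mathcal T$, and each $w$ satisfies in it exactly the concepts in $w$.
- Between the canonical interpretations of any two TBoxes, $\equiv_S$ is an $S$-bisimulation.

**Definition 2 (Ranks).** Let $\mathcal D_0=\mathcal D$. Let $\mathcal D_{i+1}$ consist of those $\mathbf T(C)\sqsubseteq D$ in $\mathcal D_i$ for which no type satisfies $C\sqcap \mathit{mat}(\mathcal D_i)$. Put

$$k(w)=\min\{i: w\models \mathit{mat}(\mathcal D_i)\},\qquad \mathit{rank}(C)=\min\{k(w):w\models C\},$$

with $\min\emptyset=\infty$. The rank of a default is the rank of its antecedent.

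Since the knowledge base is reduced, the $\mathcal D_i$ decrease strictly until some $\mathcal D_m$ is empty. The set $\mathcal D_r$ consists of the defaults of $\mathcal D$ of rank at least $r$.

The next lemma adapts to $\mathcal{ALC}$ results of Pearl (1990) and Adams (1975).

**Lemma 1.**

(i) The canonical interpretation, ordered by $k$, is a model of $K$. Both $W$ and $k$ depend only on the class of models of $K$.

(ii) If $K\models\mathbf T(C)\sqsubseteq D$, there is $E\subseteq\mathcal D$ such that $\mathcal T\models \mathit{pro}(E)\sqsubseteq C\sqcap D$ and $\mathcal T\models C\sqcap\neg D\sqsubseteq \mathit{ant}(E)$.

**Proof.** (i) For a default of rank $i$, the minimal instances of its antecedent satisfy $\mathit{mat}(\mathcal D_i)$, and hence its consequent. So we have a model, and $W$ is the set of types realized in models of $K$.

Let $k':W\to\mathbb N$ be any ranking that makes the canonical interpretation a model of $K$. We show by induction that $k'(w)\le i$ implies $w\models \mathit{mat}(\mathcal D_i)$. By the induction hypothesis, no type $v$ with $k'(v)<i$ satisfies an antecedent of $\mathcal D_i$. So $w$ is minimal in each such antecedent that it satisfies, as required. Thus $k$ is the pointwise least such ranking.

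(ii) Start with $E_0=\mathcal D$. While some type $v_j$ satisfies $\mathit{pro}(E_j)\sqcap\neg C$, obtain $E_{j+1}$ by deleting from $E_j$ the defaults whose antecedents hold at $v_j$. This stops at some $E=E_n$ with $\mathcal T\models \mathit{pro}(E)\sqsubseteq C$.

Suppose a type $w$ satisfies $C\sqcap\neg D\sqcap \mathit{mat}(E)$. The types $v_0,\dots,v_{n-1},w$ are distinct. Place them in this order below all other types, which remain ordered by $k$. A default deleted at step $j$ holds, because $v_j$ is the least instance of its antecedent. For a default in $E$, either $w$ is the least instance of its antecedent, or the instances are ordered as before. We obtain a model of $K$ in which $w$ is a typical $C$, a contradiction.

Hence $\mathcal T\models C\sqcap \mathit{mat}(E)\sqsubseteq D$. Both claims follow, since $\neg \mathit{mat}(E)$ implies $\mathit{ant}(E)$. ∎

Definition 2 gives the usual ranks of rational closure. The rational closure $RC(K)$ is the set of inclusions true in the model of Lemma 1(i), which is a minimal canonical model (Giordano et al. 2015).

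## 3 Semantics with a preference relation for every aspect

In Gliozzi's semantics an aspect is a concept occurring in $K$, and its preference relation is constrained by the stated defaults with that consequent. We replace concepts by vocabularies, and stated defaults by entailed ones.

**Definition 3 (Aspect ranks).** An *aspect* is any set $S\subseteq N$. For $w\in W$, let $k_S(w)$ be the greatest value of $\mathit{rank}(C)+1$ over all $C,D$ such that

$$K\models\mathbf T(C)\sqsubseteq D,\qquad D\text{ is an $S$-concept},\qquad w\models C\sqcap\neg D.$$

If there are no such $C,D$, let $k_S(w)=0$. We write $v<_S w$ if $k_S(v)<k_S(w)$.

The definition ranges over infinitely many defaults. The next lemma turns it into a finite condition: as far as $S$ can tell, $w$ looks like a prototype.

**Lemma 2.** $k_S(w)\le r$ if and only if, for every $E\subseteq\mathcal D_r$ with $w\models \mathit{ant}(E)$, some type $v\equiv_S w$ satisfies $\mathit{pro}(E)$.

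**Proof.** Suppose there is no such $v$ for some such $E$. By compactness, $w$ satisfies an $S$-concept $F$ with $\mathcal T\models \mathit{pro}(E)\sqsubseteq\neg F$. By (1), $K\models\mathbf T(\mathit{ant}(E))\sqsubseteq\neg F$. Since $\mathit{rank}(\mathit{ant}(E))\ge r$, we get $k_S(w)>r$.

Conversely, let $C,D$ witness $k_S(w)>r$, and take $E$ from Lemma 1(ii). Then $w\models \mathit{ant}(E)$. Every prototype of $E$ satisfies $D$, so none is $\equiv_S w$. By (1), the $k$-minimal instances of $\mathit{ant}(E)$ satisfy $\mathit{pro}(E)$, and hence $C$. So $\mathit{rank}(\mathit{ant}(E))\ge \mathit{rank}(C)\ge r$, which gives $E\subseteq\mathcal D_r$. ∎

From the definition and the lemma we obtain

$$k_\emptyset=0,\qquad k_S\le k_{S'}\ \text{ for } S\subseteq S',\qquad k_N=k.\tag{2}$$

So the preference relation of rational closure is that of the largest aspect. Also, if $K\models\mathbf T(C)\sqsubseteq D$ with $D$ an $S$-concept, then the $<_S$-minimal instances of $C$ satisfy $D$, because $k_S\le k$. This is Gliozzi's constraint on aspect preferences, now holding for all entailed defaults.

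**Example 1.** In SET 1 or SET 2, let $x$ and $y$ be non-flying penguins, where only $x$ has feathers. Then $k(x)=k(y)=1$. Both have rank 1 for the aspects $\{\mathit{Fly}\}$ and $\{\mathit{Penguin}\}$, since typical birds are entailed to fly and not to be penguins. For $\{\mathit{Feather}\}$, $y$ has rank 1. In contrast, $x$ has rank 0 even for $\{\mathit{Bird},\mathit{Feather}\}$, since every nonempty $E$ has a feathered bird among its prototypes.

To handle roles we use a bisimulation product, of the kind familiar from interpolation proofs (Marx 1995). A bisimulation is *total* if every element on either side is related to some element.

**Lemma 3.** Let $I_0,\dots,I_n$ be $\mathcal{ALC}$ interpretations, and let $\Gamma_0,\dots,\Gamma_n\subseteq N$ satisfy $\Gamma_j\cap\Gamma_l\subseteq\Gamma_0$ for $j\ne l$. For $j\ge1$, let $Z_j$ be a total $(\Gamma_0\cap\Gamma_j)$-bisimulation between $I_0$ and $I_j$. Consider the tuples $(x_0,\dots,x_n)$ with $x_0Z_jx_j$ for all $j\geq 1$. They form the domain of an interpretation in which, for every $j$, each tuple satisfies the same $\Gamma_j$-concepts as its component $x_j$.

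**Proof.** A concept name in $\Gamma_j$ holds at a tuple if it holds at $x_j$. This is unambiguous, since shared names lie in $\Gamma_0$. A role $R$ relates two tuples if it relates their $j$-th components for every $j$ with $R\in\Gamma_j$.

We check that the $j$-th projection is a $\Gamma_j$-bisimulation. Only one direction needs an argument. Let $R\in\Gamma_j$ and let $y_j$ be an $R$-successor of $x_j$. If $j\neq0$, choose $y_0$ with $y_0Z_jy_j$, taking an $R$-successor of $x_0$ when $R\in\Gamma_0$. For every other $l\ge1$ choose $y_l$ with $y_0Z_ly_l$. If $R\in\Gamma_l$ then $R\in\Gamma_0$, so $y_l$ can be taken to be an $R$-successor of $x_l$. The tuple $(y_0,\dots,y_n)$ is the required successor. ∎

In particular, the product satisfies every strict inclusion between $\Gamma_j$-concepts that holds in $I_j$.

**Proposition 1.** Let $\Sigma_1,\Sigma_2$ partition $N$. Let $K_i$ have its symbols in $\Sigma_i$, and let $W_i$ be its set of types. Put $K=K_1\cup K_2$.

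(i) $K$ has a model, and $W\subseteq W_1\cap W_2$. For all $w_1\in W_1$ and $w_2\in W_2$ there is $w\in W$ with $w\equiv_{\Sigma_1}w_1$ and $w\equiv_{\Sigma_2}w_2$.

(ii) For all $w\in W$ and $S\subseteq N$,
$$k^K_S(w)=\max\big(k^{K_1}_{S\cap\Sigma_1}(w),\,k^{K_2}_{S\cap\Sigma_2}(w)\big).$$

**Proof.** (i) Let $\mathcal T^i\cup\mathcal D^i$ be the reduced form of $K_i$. Apply Lemma 3 to the two canonical interpretations, with vocabularies $\Sigma_1,\Sigma_2$ and the relation $W_1\times W_2$. This gives a model of $\mathcal T^1\cup\mathcal T^2$ that realizes every combination of $w_1$ and $w_2$.

So the conjunction of a $\Sigma_1$-concept and a $\Sigma_2$-concept is satisfiable exactly when each is satisfiable on its own side. Moreover $\mathit{mat}(E)$ is satisfiable for every $E\subseteq\mathcal D^i$. It follows that the union of the two reduced forms is reduced and, by induction, that $\mathcal D_r=\mathcal D^1_r\cup\mathcal D^2_r$. The construction of Lemma 1(i) gives a model of $K$.

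(ii) The inequality $\ge$ follows from Lemma 2, since $W\subseteq W_i$ and $\mathcal D_r^i\subseteq\mathcal D_r$.

For $\le$, let both ranks on the right be at most $r$. Take $E\subseteq\mathcal D_r$ with $w\models \mathit{ant}(E)$, and put $E_i=E\cap\mathcal D^i_r$. If $w\models \mathit{ant}(E_i)$, Lemma 2 gives $v_i\in W_i$ with $v_i\models \mathit{pro}(E_i)$ and $v_i\equiv_{S\cap\Sigma_i}w$. Otherwise let $v_i=w$, which then satisfies $\mathit{mat}(E_i)$.

Apply Lemma 3 to the canonical interpretations of $K,K_1,K_2$, with vocabularies $S,\Sigma_1,\Sigma_2$. The bisimulations $\equiv_{S\cap\Sigma_i}$ are total by (i). The type of $(w,v_1,v_2)$ belongs to $W$, satisfies $\mathit{pro}(E)$, and is $\equiv_S w$. So $k_S^K(w)\le r$ by Lemma 2. ∎

Taking $K_2=\emptyset$ gives

$$k_S=k_{S\cap\Sigma}\quad\text{whenever }\mathit{sig}(K)\subseteq\Sigma.\tag{3}$$

## 4 The global preference and its relation with rational closure

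At each level $r$, rational closure records only whether an individual is exceptional. We record how many symbols must be ignored for it to stop being exceptional.

For finite $X\subseteq N$ let $\|X\|=(|X\cap N_R|,\,|X\cap N_C|)$. These pairs are added componentwise and compared lexicographically. Roles cost more than concept names because ignoring a role hides everything reached through it.

**Definition 4 (Aspect closure).** A finite set $X\subseteq N$ *excuses* $w$ at level $r$ if $k_{N\setminus X}(w)\le r$. Let $d_r(w)$ be the least value of $\|X\|$ for such a set. Put $v<w$ if there is a level at which their values differ, and $d_r(v)<d_r(w)$ at the greatest such level $r$. The *aspect closure* $AC(K)$ is the set of inclusions true in the canonical interpretation ordered by $<$.

By (2) and (3), $\mathit{sig}(K)$ excuses every type, and the least excusing sets are subsets of $\mathit{sig}(K)$. Also $d_r=(0,0)$ for $r\ge m$. So $<$ compares finitely many vectors $d(w)=(d_{m-1}(w),\dots,d_0(w))$ lexicographically, and it is modular and well-founded.

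**Example 2.** In Example 1, $d_1$ vanishes on both $x$ and $y$. At level 0 the least set excusing $x$ is $\{\mathit{Penguin},\mathit{Fly}\}$, whereas $y$ also needs $\mathit{Feather}$. So $x<y$, and $(**)$ follows from both SET 1 and SET 2.

**Example 3.** Let $K$ consist of
$$\mathit{Kiwi}\sqsubseteq \mathit{Bird},\qquad \mathbf T(\mathit{Kiwi})\sqsubseteq\neg\exists \mathit{has}.\mathit{Wing},\qquad \mathbf T(\mathit{Bird})\sqsubseteq\exists \mathit{has}.\mathit{Wing}\sqcap\exists \mathit{has}.\mathit{Feather}.$$
A set excusing a wingless kiwi at level 0 must contain $\mathit{Kiwi}$ and one of $\mathit{has}$ and $\mathit{Wing}$. The cheapest candidate is $\{\mathit{Kiwi},\mathit{Wing}\}$. It succeeds exactly for the kiwis satisfying $\exists \mathit{has}.\mathit{Feather}$: these become prototypical birds if we make $\mathit{Kiwi}$ false and $\mathit{Wing}$ true everywhere. So $\mathbf T(\mathit{Kiwi})\sqsubseteq\exists \mathit{has}.\mathit{Feather}$ is in $AC(K)$.

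We now say when nothing of sufficient rank speaks against a property. A concept is *$U$-positive* if, in its negation normal form, no concept name of $U$ is negated and no role of $U$ is universally quantified.

**Definition 5 (Uncontested aspects).** An aspect $U$ is *uncontested from rank $r$* in $K$ if one of the following holds. In both, "rank at least $r$" includes rank $\infty$.

(a) Every default of $K$ of rank at least $r$ has a $U$-free antecedent and a $U$-positive consequent. For every strict inclusion $C\sqsubseteq D$ of $K$, the concept $\neg C\sqcup D$ is $U$-positive.

(b) Every default of $K$ of rank at least $r$ that mentions $U$ has a $U$-free antecedent and a $U$-concept as consequent. Every strict inclusion that mentions $U$ is between $U$-concepts. The conjunction of these consequents is satisfiable with respect to these strict inclusions.

Defaults of lower rank are unrestricted. In SET 1, $\{\mathit{Feather}\}$ is uncontested from rank 0, and $\{\mathit{Fly}\}$ is uncontested from rank 1.

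The following is the main result.

**Theorem 1.** For all knowledge bases that have a model, the following hold.

1. **Strengthening.** $AC(K)$ is the theory of a single ranked model of $K$, and so satisfies the KLM postulates including Rational Monotonicity. It contains $RC(K)$, and it contains $\mathbf T(C)\sqsubseteq\bot$ only if $K\models C\sqsubseteq\bot$.
2. **Syntax independence.** If $K$ and $K'$ are equivalent, then $AC(K)=AC(K')$. Moreover $AC$ commutes with permutations of the concept names and of the role names.
3. **Syntax splitting.** Let $K_1,K_2,\Sigma_1,\Sigma_2$ be as in Proposition 1. Let $B_1,D$ be $\Sigma_1$-concepts, and let $B_2$ be a $\Sigma_2$-concept with $K_2\not\models B_2\sqsubseteq\bot$. Then $\mathbf T(B_1\sqcap B_2)\sqsubseteq D$ is in $AC(K_1\cup K_2)$ if and only if $\mathbf T(B_1)\sqsubseteq D$ is in $AC(K_1)$.
4. **Inheritance.** Let $K\models\mathbf T(C)\sqsubseteq D$, where $D$ is a $U$-concept and $U$ is uncontested from rank $\mathit{rank}(C)$ in some knowledge base equivalent to $K$. Then $\mathbf T(B)\sqsubseteq D$ is in $AC(K)$ for every $U$-free $B$ with $K\models B\sqsubseteq C$.

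**Proof.** *Part 1.* By (2), $d_r(w)=(0,0)$ exactly when $k(w)\le r$. Hence $k(v)<k(w)$ implies $v<w$, and the $<$-minimal instances of any concept are $k$-minimal. So the model satisfies $RC(K)$, and in particular $K$. The last claim holds because its domain is all of $W$.

*Part 2.* By Lemma 1(i), $W$ and $\mathit{rank}$ depend only on the models of $K$. Definitions 3 and 4 use nothing else about $K$ except its entailments, and they treat all names of the same sort alike.

*Part 3.* Let $K=K_1\cup K_2$. By Proposition 1(ii) and (3), $X$ excuses $w$ at level $r$ in $K$ exactly when $X\cap\Sigma_i$ does so in $K_i$ for both $i$. Therefore
$$d_r^K(w)=d_r^{K_1}(w)+d_r^{K_2}(w).$$
By (3) and Lemma 2, the $i$-th summand depends only on the $\Sigma_i$-concepts in $w$. By Proposition 1(i), the two parts of $w$ can be chosen independently.

The lexicographic order is invariant under adding a fixed vector. So $w\in W$ is minimal in $B_1\sqcap B_2$ exactly when, for both $i$, it is minimal in $B_i$ in the model of $K_i$. Since $B_2$ has minimal instances, every minimal instance of $B_1$ in $W_1$ is $\equiv_{\Sigma_1}$ to such a $w$. The claim follows.

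*Part 4.* By Part 2 we may assume that $U$ is uncontested in $K$ itself. We may also assume that $r=\mathit{rank}(C)$ is finite, since otherwise $B$ is empty. The inclusions added to $\mathcal T$ by reduction come from defaults of infinite rank, so they are $U$-free. So are the antecedents in $\mathcal D_r$.

We construct a map $w\mapsto w^+$ from $W$ to $W$ with three properties:

- (P1) $w^+$ and $w$ satisfy the same $U$-free concepts.
- (P2) If $w$ satisfies the consequent of a default in $\mathcal D_r$, so does $w^+$.
- (P3) For every $S$, if $v\equiv_S w$ then $v^+\equiv_{S\cup U}w^+$.

In case (a), change the canonical interpretation by interpreting each concept name of $U$ as $W$ and each role of $U$ as $W\times W$. Let $w^+$ be the new type of $w$. The extensions of $U$-free concepts are unchanged, and those of $U$-positive concepts can only grow. So $\mathcal T$ still holds, and we have (P1) and (P2). In the new interpretation, names of $U$ and restrictions on roles of $U$ are true everywhere or nowhere. Hence every $(S\cup U)$-concept has the same extension as some $(S\setminus U)$-concept, which gives (P3).

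In case (b), take a model $J$ of the strict inclusions that mention $U$, with an element $t$ satisfying all the consequents in question. Form the product of Lemma 3 from the canonical interpretation, with vocabulary $N\setminus U$, and $J$, with vocabulary $U$, using all pairs. It satisfies $\mathcal T$. Let $w^+$ be the type of $(w,t)$. Then (P1) and (P2) hold. Relating $(v,y)$ to $(w,y)$ whenever $v\equiv_S w$ defines an $(S\cup U)$-bisimulation, which gives (P3).

Now let $s\ge r$, and let $X$ excuse $w$ at level $s$. We claim that $X\setminus U$ excuses $w^+$ at level $s$. Take $E\subseteq\mathcal D_s$ with $w^+\models \mathit{ant}(E)$. By (P1), $w\models \mathit{ant}(E)$. So Lemma 2 gives $v\models \mathit{pro}(E)$ with $v\equiv_{N\setminus X}w$. By (P1) and (P2), $v^+\models \mathit{pro}(E)$. By (P3), $v^+\equiv_{N\setminus(X\setminus U)}w^+$. Lemma 2 proves the claim. In particular, $d_s(w^+)\le d_s(w)$ for all $s\ge r$.

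Finally, let $w\models B\sqcap\neg D$. Then $w\models C\sqcap\neg D$, so $k_U(w)>r$. By (2), every set excusing $w$ at level $r$ meets $U$. The claim now gives $d_r(w^+)<d_r(w)$, and therefore $w^+<w$. Since $w^+\models B$ by (P1), $w$ is not a typical $B$. ∎

## 5 Computing the closure

Lemma 2 asks for exponentially many prototypes. The next lemma shows that linearly many suffice at each level, and this keeps the closure within the complexity of $\mathcal{ALC}$.

A *chain for $r$* is a sequence $\mathcal D_r=E_0\supsetneq\dots\supsetneq E_n$ with $n\ge0$. For $j<n$, let $P_j$ be the conjunction of $\mathit{mat}(E_j)$ with all the antecedents of $E_j\setminus E_{j+1}$.

**Lemma 4.** $k_S(w)\le r$ if and only if there is a chain for $r$ such that $w\not\models \mathit{ant}(E_n)$ and each $P_j$ is satisfied by some type $v_j\equiv_S w$.

**Proof.** Suppose $k_S(w)\le r$. While $w\models \mathit{ant}(E_j)$, take a prototype $v_j$ of $E_j$ from Lemma 2 and delete the defaults whose antecedents it satisfies. This produces the chain.

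Conversely, let $E\subseteq\mathcal D_r$ with $w\models \mathit{ant}(E)$. Then $E\not\subseteq E_n$. For the greatest $j$ with $E\subseteq E_j$, the set $E$ meets $E_j\setminus E_{j+1}$. So $v_j\models \mathit{pro}(E)$, and Lemma 2 applies. ∎

**Theorem 2.** Given a knowledge base $K$ that has a model, deciding whether an inclusion belongs to $AC(K)$ is ExpTime-complete.

**Proof.** Concept satisfiability with respect to an $\mathcal{ALC}$ TBox is ExpTime-complete (Baader et al. 2017). It remains so for consistent TBoxes, by relativization to a fresh concept name. Hardness follows from Theorem 1(1), using queries $\mathbf T(B)\sqsubseteq\bot$.

For membership, first compute $\mathcal T$ and the $\mathcal D_r$, which takes at most exponentially many satisfiability tests. Strict queries are answered by $\mathcal T$. A default $\mathbf T(B)\sqsubseteq D$ is in $AC(K)$ exactly when $B\sqcap\neg D$ is unsatisfiable or the least vector $d(w)$ on $B$ is smaller than the least one on $B\sqcap\neg D$. So it suffices to compute the least vector on a satisfiable concept $B$.

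Let $\Sigma$ be the set of symbols of $K$ and $B$. A *certificate* gives, for each $r<m$, a set $X_r\subseteq \mathit{sig}(K)$ and a chain $E^r_0,\dots,E^r_{n_r}$ for $r$. For each pair $(r,j)$ with $j<n_r$, take a separate set of fresh copies of the symbols of $X_r$. Let $\mathcal T^{r,j}$ and $P^{r,j}$ result from substituting these copies into $\mathcal T$ and into the concept $P_j$ of the $r$-th chain. The certificate *succeeds* if the conjunction of

$$B,\qquad \neg \mathit{ant}(E^r_{n_r})\ \text{ for all } r,\qquad P^{r,j}\ \text{ for all } r,j$$

is satisfiable with respect to the union of $\mathcal T$ and all the $\mathcal T^{r,j}$.

We claim that sets $X_0,\dots,X_{m-1}$ occur in a successful certificate exactly when some type $w\models B$ is excused by $X_r$ at each level $r$.

Suppose the certificate succeeds at an element $x$ of type $w$. Reinterpret the symbols of $X_r$ as their $(r,j)$-copies. This gives a model of $\mathcal T$ in which $x$ satisfies $P_j$ and has a type $\equiv_{\Sigma\setminus X_r}w$. By Lemma 4 and (3), $X_r$ excuses $w$ at level $r$.

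Conversely, given $w$, take chains and types $v^r_j\equiv_{\Sigma\setminus X_r}w$ from Lemma 4. Apply Lemma 3 with the canonical interpretation as $I_0$ and with $\Gamma_0=\Sigma$. For each $(r,j)$, use the canonical interpretation with the $(r,j)$-copies interpreted as their originals. Its vocabulary is $\Sigma\setminus X_r$ together with these copies. Its bisimulation is $\equiv_{\Sigma\setminus X_r}$, which is total because it is reflexive. The tuple formed by $w$ and all the $v^r_j$ makes the certificate succeed.

So the least vector on $B$ is the least $(\|X_{m-1}\|,\dots,\|X_0\|)$ over successful certificates. There are exponentially many certificates, and each needs one $\mathcal{ALC}$ test of polynomial size. ∎

For taxonomies the closure has an explicit description. Call $K$ a *network* if it has no roles, its concept names are divided into *class names* and *property names*, and its inclusions have the forms

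$$C\sqsubseteq A,\qquad C\sqsubseteq\bot,\qquad \mathbf T(C)\sqsubseteq L.$$

Here $C$ is a conjunction of class names, $A$ is a class name, and $L$ is a property literal, with complement $\overline L$. Multiple inheritance is allowed.

For a conjunction $B$ of class names, let $s(B,L)$ be the greatest value of $\mathit{rank}(C)+1$ over the defaults $\mathbf T(C)\sqsubseteq L$ of $K$ with $K\models B\sqsubseteq C$. Let it be 0 if there are none.

**Theorem 3.** Let $K$ be a network, let $B$ be a conjunction of class names with $K\not\models B\sqsubseteq\bot$, and let $L$ be a property literal. Then $\mathbf T(B)\sqsubseteq L$ is in $AC(K)$ if and only if $s(B,L)>s(B,\overline L)$. This can be decided in polynomial time.

**Proof.** By (3) we can treat types as valuations of the names, and $d_r$ as a number. Let $H$ be the set of class names and $H(w)$ the set of those true at $w$. Since $\mathcal T$ is Horn and mentions only $H$, the sets $H(w)$ are closed under intersection, and the property names are unconstrained. Define $s(w,L)$ like $s(B,L)$, using the antecedents true at $w$.

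*Claim.* Let $H(w)\subseteq H(w')$ and $k_{S\cap H}(w')\le r$. Suppose $s(w,L)\le r$ for every property literal $L$ over $S$ that is false at $w$. Then $k_S(w)\le r$.

To prove this, take $E\subseteq\mathcal D_r$ with $w\models \mathit{ant}(E)$. Let $E'$ consist of the defaults of $E$ whose antecedents hold at $w$, and hence at $w'$. Lemma 2 gives $v\models \mathit{pro}(E')$ agreeing with $w'$ on $S\cap H$. Define $u$ by $H(u)=H(v)\cap H(w)$, with the property names in $S$ as in $w$ and the others as in $v$.

Then $u\equiv_S w$ and $u\models \mathit{ant}(E')$. If the antecedent of a default of $E$ holds at $u$, it holds at both $w$ and $v$. Its literal therefore holds at $v$, and also at $w$ if it is over $S$. So $u\models \mathit{pro}(E)$, which proves the claim.

For $w'=w$ the conditions of the claim are also necessary, by (2) and Definition 3. Write $L_A(w)$ for the literal on the property name $A$ that is false at $w$. We obtain

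$$d_r(w)=c_r(w)+\big|\{A: s(w,L_A(w))>r\}\big|,$$

where $c_r(w)$ is the least size of an $X\subseteq H$ with $k_{H\setminus X}(w)\le r$. By the claim with $S\subseteq H$, $c_r(w)$ is monotone in $H(w)$. So is $s(w,L)$.

Put $\mu_A=\min(s(B,A),s(B,\neg A))$. Consider the instances of $B$ that have the least possible set of class names and falsify, for each $A$, a literal $L'$ with $s(B,L')=\mu_A$. They minimize $c_r$ and the contribution of each $A$ at all levels simultaneously. So they are minimal, and every minimal instance $w$ of $B$ has $s(w,L_A(w))=\mu_A$ for all $A$.

Let $L$ be a literal on $A$. If $s(B,L)>s(B,\overline L)$, then $s(w,L)>\mu_A$, so $L$ holds at every minimal $w$. Otherwise one of the minimal instances just described falsifies $L$.

All the satisfiability tests needed to compute $s$ are Horn. The sets $E$ used in the reduction are found by iterating the step of Definition 2 until it stabilizes, so polynomially many tests suffice. ∎

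## 6 The limits of syntax independence

Let $Cl$ be any map from knowledge bases to sets of inclusions. Call it *coherent* if $Cl(K)$ always contains $K$, is closed under weakening and conjunction of consequents, and contains $\mathbf T(C)\sqsubseteq\bot$ only when $K$ entails it.

Two further requirements suggest themselves.

- **Local inheritance.** Suppose a concept name $A$ occurs in $K$ only in defaults with an $A$-free antecedent and consequent $A$ or $\neg A$, and let $\mathbf T(C)\sqsubseteq L$ be one of them. If $B$ is $A$-free, subsumed by $C$, and disjoint from the antecedent of every default with consequent $\overline L$, then $\mathbf T(B)\sqsubseteq L$ is in $Cl(K)$.
- **Global Cut.** If $F\in Cl(K)$ and $K\cup\{F\}$ has a model, then $Cl(K\cup\{F\})\subseteq Cl(K)$.

**Theorem 4.** Let $Cl$ be coherent.

1. If $Cl$ agrees on equivalent knowledge bases, it satisfies neither local inheritance nor the conditional syntax splitting of Heyninck et al. (2023).
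2. If $Cl$ satisfies Global Cut and $Cl(K)\supseteq RC(K)$ for all $K$, then $Cl(K)$ and $RC(K)$ contain the same defaults for all $K$.

**Proof.** *Part 1.* For concept names $P,Q,A$, let
$$K_0=\{\mathbf T(P)\sqsubseteq Q,\ \ \mathbf T(Q)\sqsubseteq P,\ \ \mathbf T(\neg P)\sqsubseteq\neg Q,\ \ \mathbf T(\neg Q)\sqsubseteq\neg P\},$$
$$K_P=K_0\cup\{\mathbf T(P)\sqsubseteq A,\ \mathbf T(\neg P)\sqsubseteq\neg A\},\qquad K_Q=K_0\cup\{\mathbf T(Q)\sqsubseteq A,\ \mathbf T(\neg Q)\sqsubseteq\neg A\}.$$
In every model of $K_0$ we have $\mathbf T(P)=\mathbf T(Q)$ and $\mathbf T(\neg P)=\mathbf T(\neg Q)$. So $K_P$ and $K_Q$ are equivalent. They have a model containing all eight valuations, with the all-true and all-false ones below the others.

Local inheritance yields $\mathbf T(P\sqcap\neg Q)\sqsubseteq A$ from $K_P$, and $\mathbf T(P\sqcap\neg Q)\sqsubseteq\neg A$ from $K_Q$. Together these contradict coherence.

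Conditional syntax splitting yields the same two conclusions. Indeed, $K_P$ splits into a part about $Q$ and a part about $A$ that share only $P$. The splitting is safe, because for either value of $P$ each part can be left unviolated. The postulate then turns $\mathbf T(P)\sqsubseteq A$ into $\mathbf T(P\sqcap\neg Q)\sqsubseteq A$. The case of $K_Q$ is symmetric.

*Part 2.* Suppose $\mathbf T(C)\sqsubseteq D$ is in $Cl(K)$ but not in $RC(K)$. Then $\mathit{rank}(C\sqcap\neg D)=\mathit{rank}(C)<\infty$. Let $A$ be a fresh concept name, let $L$ be $A$ or $\neg A$, and let $F$ be $\mathbf T(C)\sqsubseteq D\sqcup L$. By weakening, $F\in Cl(K)$.

We can make $L$ true everywhere without affecting $A$-free concepts. So $\mathcal T\cup\mathcal D\cup\{F\}$ is reduced and has a model. By induction in Definition 2, adding $F$ changes the rank of no $A$-free concept.

In the rational closure of $K\cup\{F\}$, the typical instances of $C\sqcap\neg D$ are therefore typical instances of $C$, and so satisfy $L$. By Global Cut, $\mathbf T(C\sqcap\neg D)\sqsubseteq L$ is in $Cl(K)$. This holds for both choices of $L$, contradicting coherence. ∎

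## 7 Conclusions and Related Works

We have shown that rational closure in $\mathcal{ALC}$ can be strengthened to separate aspects while keeping its rationality, its complexity and its invariance under logical equivalence.

Lehmann and Magidor (1992) proposed looking for rational supersets of rational closure with more inheritance. Rational closure was brought to DLs by Casini and Straccia (2010) and Giordano et al. (2015). Its strengthenings include lexicographic closure (Benferhat et al. 1993; Lehmann 1995; Casini and Straccia 2012), relevant closure (Casini et al. 2014), and the skeptical and multipreference closures (Giordano and Gliozzi 2020; 2021). All of these select among the stated defaults, and so fail on SET 2. Conversely, the lexicographic and multipreference closures draw the two opposite conclusions from $K_P$ and $K_Q$, so each is incomparable with the aspect closure.

The idea of one preference relation per aspect, combined into a refinement of rational closure, is Gliozzi's (2016). Definition 3 applies Pearl's (1990) ranking formula to entailed defaults, one vocabulary at a time. Counting symbols to obtain a syntax-independent distance goes back to Dalal (1988), and resolving conflicts by forgetting symbols was studied by Lang and Marquis (2010). The comparison by levels is that of lexicographic closure.

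Syntax splitting was formulated for conditional knowledge bases by Kern-Isberner, Beierle and Brewka (2020). It holds for lexicographic closure (Heyninck, Kern-Isberner and Meyer 2022) and for system W (Haldimann and Beierle 2022), both of which depend on syntax. Heyninck et al. (2025) study notions of equivalence for conditional bases and test the known operators against them. Theorem 4(1) belongs to that line of work.

Weydert's (2003) exceptional inheritance paradox shows that inheritance, invariance under equivalence, and invariance under arbitrary Boolean recodings of the vocabulary cannot all hold. His system gives up the second. We give up the third and keep invariance under renaming.

The construction has limitations. It treats entailed defaults like stated ones, whether or not they were intended. For instance, adding $\mathit{Emperor}\sqsubseteq \mathit{Penguin}$ to SET 1 makes typical penguins non-emperors, because typical birds are. The global order satisfies only a weak form of Gliozzi's Pareto condition: a type that is at least as good as another in every aspect is at least as good overall. Theorem 1(4) does not cover every property that shares a role with an overridden one, although Example 3 shows that such properties can be inherited. We leave open the extension to ABoxes and the complexity of the closure in lightweight DLs.
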